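\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}[theorem]
\newtheorem{definition}{Definition}[section]

\newcommand{\E}{\mathop{\mathbb{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\err}{\mathrm{err}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\cA}{\mathcal{A}}

\title{Elementary Private Algorithms for Learning Large-Margin Halfspaces}
\author{Claude}
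\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Nguyen, Ullman, and Zakynthinou that halfspaces with margin $\gamma$ can be learned to error $\alpha$, efficiently and with $(\eps,\delta)$-differential privacy, from $\tilde O(1/\alpha\eps\gamma^2)$ examples in any dimension. The learner makes one pass of a perceptron-type rule, averages the iterates, and adds one Gaussian vector. It runs in linear time, and its analysis uses no dimension reduction, private optimization, composition theorem, or uniform convergence. We also give short proofs of their upper and lower bounds for pure differential privacy.
\end{abstract}

\section{Introduction}

A classifier trained on personal records can disclose those records. \emph{Differential privacy (DP)}~\citep{DMNS06} prevents this by requiring the distribution of the classifier to be nearly unchanged when one record is replaced. A basic question about any learning problem is how many additional examples this requirement costs.

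This paper concerns \emph{large-margin halfspaces}. Each example is a point $\bx$ of the unit ball of $\R^d$ with a label $y\in\{\pm1\}$, and some unknown unit vector $\bw^*$ satisfies $y\ip{\bw^*}{\bx}\geq\gamma$ on all of them. Without privacy, about $1/\alpha\gamma^2$ examples suffice for error $\alpha$, however large $d$ is. \citet{NUZ20} proved that privacy costs only a factor of $1/\eps$ and some logarithms, even for polynomial-time learners.

The known proofs of this theorem run a private iterative method, account for the privacy lost over all of its rounds, and then invoke a uniform convergence theorem to pass from the sample to the distribution. We show that these steps can be avoided.

\subsection{Results}

We prove the main theorem of \citet{NUZ20} at full strength: the learner outputs a halfspace, succeeds with probability $1-\beta$, and is private on every input, separable or not. The proof gives the explicit sample complexity
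\[
O\left(\frac{\sqrt{\log(4/\alpha\beta)\log(2/\delta)}}{\alpha\eps\gamma^2}+\frac{\log(2/\beta)}{\alpha\gamma}\right),
\]
and the learner reads each of its $n$ examples once. We also reprove their result for $(\eps,0)$-DP (\emph{pure DP}), including its running time. Table~\ref{table:results} lists both results.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l|c|c|c|}
\hline
 & Sample Complexity $n$ & Running Time & Privacy\\
\hline
Theorems~\ref{th:acc} and~\ref{th:priv} & $\tilde O(1/\alpha\eps\gamma^2)$ & $O(nd)$ & $(\eps,\delta)$\\
\hline
Theorems~\ref{th:acc_pure} and~\ref{th:priv_pure} & $\tilde O(1/\alpha\eps\gamma^2)$ & $(2^{\tilde O(1/\gamma^2)}+d)\cdot O(n^2)$ & $(\eps,0)$\\
\hline
\end{tabular}
\caption{The two upper bounds. The notation $\tilde O$ hides logarithms of $1/\alpha,1/\beta,1/\eps,1/\gamma$ and, in the first row, $1/\delta$. It hides no dependence on $d$.}
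\label{table:results}
\end{table}

The idea is that a standard Gaussian vector, although its norm is about $\sqrt d$, rarely changes the score of a given example by more than $\tau\approx\sqrt{\log(1/\alpha\beta)}$. Adding it to a hypothesis hides any displacement of length about $\eps$. So it is enough to find, without any noise, a hypothesis that gives most examples a score above $\tau$ and moves by about $\eps$ when one example is replaced. A perceptron with steps of length about $\eps$ does this, provided that its update is made continuous.

The inequality that makes Gaussian noise private also shows that a random halfspace fits the whole sample with probability $2^{-\tilde O(1/\gamma^2)}$. The pure DP learner therefore just selects among random halfspaces. For completeness, Theorem~\ref{th:LB} reproves the $\Omega(1/\eps\gamma^2)$ lower bound of \citet{NUZ20}.

\subsection{Related Work}

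\citet{NUZ20} project the data to $\tilde O(1/\gamma^2)$ dimensions by the Johnson--Lindenstrauss lemma and show that the margin survives. They then run the noisy stochastic gradient descent of \citet{BST14} several times, privately select one run, and apply a relative VC bound. \citet{WZW25} also combine projection with noisy gradient descent, and in addition handle outliers and an unknown margin. \citet{BCS20} gave a proof without projection. It develops a private smooth boosting algorithm based on Bregman projections, composes the rounds using concentrated DP, and obtains generalization from the fat-shattering dimension. Their learner also tolerates some random label noise. We do not address these extensions. The pure DP learners of \citet{NUZ20} and \citet{BMS22} use a projection, a net, and uniform convergence. The private perceptrons of \citet{BDMN05} and \citet{GKMN21} add noise in every round, and their sample bounds grow with $d$.

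The closest work in technique is on adding noise only to the output of a learner~\citep{CMS11}. Our privacy proof is the argument that \citet{WLKCJN17} used for stochastic gradient descent, which rests on the non-expansiveness of gradient steps as in \citet{HRS16}. \citet{JT14} observed that the effect of Gaussian noise on a linear prediction does not depend on $d$, and \citet{ABGMU22} sharpened their risk bound. Those analyses measure the effect of the noise on a convex loss, and for the hinge loss the sharper bound gives $\tilde O(1/\alpha^2\eps\gamma^2)$ examples. We compare the noise with the margin instead, so that its scale need not shrink polynomially with $\alpha$.

The remaining ingredients are also known. For unit vectors, our update is a rescaling of the passive-aggressive rule PA-I of \citet{CDKSS06}. Claim~\ref{cl:online} is their potential argument, which descends from \citet{Nov62}. Claim~\ref{cl:batch} is an online-to-batch conversion in the manner of \citet{Lit89} and \citet{CCG04}. Shifting a Gaussian along a separator is the device behind PAC-Bayesian margin bounds~\citep{LS02}, and private selection from a random list of hypotheses is the method of \citet{BNS13}. Our contribution is the observation that these elementary pieces suffice for the full theorem.

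\section{Preliminaries}

Throughout, $\alpha,\beta,\delta\in(0,1)$ and $\eps,\gamma\in(0,1]$. (For $\eps>1$, run the algorithms with $\eps=1$.) We write $\|\cdot\|$ for the Euclidean norm, $\mathcal{B}_2^d$ for its unit ball, and $a_+=\max\{a,0\}$. Running times count operations on real numbers, including draws of uniform and Gaussian variables. We use two standard estimates:
\begin{align}
\Pr_{\bg\sim\mathcal{N}(0,I_d)}[\ip{\bg}{\bv}\geq s]&\leq e^{-s^2/2} &&\text{for } \|\bv\|\leq1 \text{ and } s>0,\label{eq:tail}\\
e^{-x}&\leq 1-x/2 &&\text{for } 0\leq x\leq1.\label{eq:exp}
\end{align}

\subsection{Learning Halfspaces}

Let $D$ be a distribution on $\mathcal{B}_2^d\times\{\pm1\}$. Our algorithms use an example $(\bx,y)$ only through $\bz=y\bx\in\mathcal{B}_2^d$, so we write $\bz\sim D$ and $S=(\bz_1,\dots,\bz_n)$. The error of the classifier $\bx\mapsto\mathrm{sign}\ip{\bw}{\bx}$, with ties counted as mistakes, is
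\[
\err_D(\bw)=\Pr_{\bz\sim D}[\ip{\bw}{\bz}\leq0].
\]

\begin{definition}[$(\alpha,\beta,\gamma)$-PAC learner, \citealp{NUZ20}]
A distribution $D$ \emph{has margin $\gamma$} if some $\bw^*\in\mathcal{B}_2^d$ satisfies $\ip{\bw^*}{\bz}\geq\gamma$ almost surely for $\bz\sim D$. An algorithm $\cA$ is an \emph{$(\alpha,\beta,\gamma)$-PAC learner with sample complexity $n$} if, for every such $D$ and for $S\sim D^n$, we have $\err_D(\cA(S))\leq\alpha$ with probability at least $1-\beta$.
\end{definition}

Our outputs are almost surely nonzero. If a hypothesis in $\mathcal{B}_2^d$ is wanted, they can be normalized, which affects neither error nor privacy.

\subsection{Differential Privacy}

Two samples of size $n$ are \emph{neighbors} if they agree in all but at most one position.

\begin{definition}[Differential Privacy, \citealp{DMNS06}]
An algorithm $\cA$ is \emph{$(\eps,\delta)$-differentially private} if $\Pr[\cA(S)\in O]\leq e^{\eps}\Pr[\cA(S')\in O]+\delta$ whenever $S,S'$ are neighbors and $O$ is measurable. Pure differential privacy is the same condition with $\delta=0$.
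\end{definition}

The next lemma is the usual calculation behind the Gaussian mechanism.

\begin{lemma}[Gaussian shift]\label{lem:shift}
Let $\bg\sim\mathcal{N}(0,I_d)$, let $r,s>0$, and let $\|\bv\|\leq r$. For every measurable $O\subseteq\R^d$,
\[
\Pr[\bv+\bg\in O]\leq e^{rs+r^2/2}\Pr[\bg\in O]+e^{-s^2/2}.
\]
\end{lemma}

\begin{proof}
At the point $\bv+\bh$, the density of $\bv+\bg$ is $\exp(\ip{\bv}{\bh}+\|\bv\|^2/2)$ times that of $\bg$. This factor is at most $e^{rs+r^2/2}$ unless $\ip{\bv}{\bh}>rs$, and $\Pr[\ip{\bv}{\bg}>rs]\leq e^{-s^2/2}$ by~\eqref{eq:tail}.
\end{proof}

\section{A Linear-Time Private Algorithm}\label{sec:approx}

Algorithm~\ref{alg:approx} pushes the score of each example up toward $3\tau$, but never takes a step longer than $\eta$. Its parameters satisfy $\eta<1<\tau$.

\begin{algorithm}[H]
\caption{$\cA_{\alpha,\beta,\eps,\delta}(\bz_1,\dots,\bz_n)$}\label{alg:approx}
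\begin{algorithmic}[1]
\State Set $\tau\gets\sqrt{2\ln(4/\alpha\beta)}$, \ $\eta\gets\eps\big/\big(4\sqrt{2\ln(2/\delta)}\big)$, \ and $\bw_1\gets\mathbf{0}$.
\For{$t=1$ to $n$}
\State $\bw_{t+1}\gets\bw_t+c_t\bz_t$, where $c_t=\min\{\eta,\,(3\tau-\ip{\bw_t}{\bz_t})_+\}$.
\EndFor
\State \Return $\bar\bw+\bg$, where $\bar\bw=\frac1n\sum_{t=1}^n\bw_t$ and $\bg\sim\mathcal{N}(0,I_d)$.
\end{algorithmic}
\end{algorithm}

The algorithm takes time $O(nd)$ and memory $O(d)$. We prove accuracy first and privacy second.

\begin{theorem}[Sample complexity]\label{th:acc}
Algorithm~\ref{alg:approx} is an $(\alpha,\beta,\gamma)$-PAC learner whenever
\[
n\geq\frac{288\sqrt{\ln(4/\alpha\beta)\ln(2/\delta)}}{\alpha\eps\gamma^2}+\frac{12\ln(2/\beta)}{\alpha\gamma}.
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{th:acc}]
Let $R=3\tau/\gamma$ and $\bu=R\bw^*$, so that $\|\bu\|\leq R$ and, almost surely, $\ip{\bu}{\bz_t}\geq3\tau$ for all $t$. Define the hinge losses
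\[
\ell_t=(2\tau-\ip{\bw_t}{\bz_t})_+
\qquad\text{and}\qquad
L(\bw)=\E_{\bz\sim D}\big[(2\tau-\ip{\bw}{\bz})_+\big].
\]

\begin{claim}\label{cl:online}
Almost surely, $\sum_{t=1}^n\ell_t\leq R^2/\eta$, and $\ell_t\leq R$ for every $t$.
\end{claim}

\begin{proof}[Proof of Claim~\ref{cl:online}]
Let $a_t=(3\tau-\ip{\bw_t}{\bz_t})_+$. Either $c_t=0$, or $\ip{\bu-\bw_t}{\bz_t}\geq a_t\geq c_t$. In both cases,
\[
\|\bu-\bw_t\|^2-\|\bu-\bw_{t+1}\|^2
=2c_t\ip{\bu-\bw_t}{\bz_t}-c_t^2\|\bz_t\|^2
\geq c_ta_t\geq\eta\ell_t.
\]
The last step holds because $\ell_t>0$ implies $a_t=\ell_t+\tau>\eta$, and hence $c_t=\eta$. Summing over $t$ gives the first bound. The display also shows that $\|\bu-\bw_t\|$ never increases, so $\ell_t\leq(\ip{\bu-\bw_t}{\bz_t})_+\leq\|\bu\|\leq R$.
\end{proof}

\begin{claim}\label{cl:batch}
With probability at least $1-\beta/2$ over $S$, we have $\Pr_{\bz\sim D}[\ip{\bar\bw}{\bz}\leq\tau]\leq\alpha/2$.
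\end{claim}

\begin{proof}[Proof of Claim~\ref{cl:batch}]
The examples $\bz_1,\dots,\bz_{t-1}$ determine $\bw_t$. Conditioned on them, $\ell_t$ lies in $[0,R]$ and has mean $L(\bw_t)$, so~\eqref{eq:exp} gives
\[
\E\big[e^{-\ell_t/R}\mid\bz_1,\dots,\bz_{t-1}\big]\leq1-\frac{L(\bw_t)}{2R}\leq e^{-L(\bw_t)/(2R)}.
\]
Applying this for $t=n,\dots,1$ yields $\E\big[\exp\big(\frac{1}{2R}\sum_t(L(\bw_t)-2\ell_t)\big)\big]\leq1$. By Markov's inequality and Claim~\ref{cl:online}, with probability at least $1-\beta/2$,
\[
\sum_{t=1}^nL(\bw_t)\leq2\sum_{t=1}^n\ell_t+2R\ln(2/\beta)\leq\frac{2R^2}{\eta}+2R\ln(2/\beta).
\]
A score of at most $\tau$ incurs a loss of at least $\tau$, and $L$ is convex. Therefore
\[
\Pr_{\bz\sim D}[\ip{\bar\bw}{\bz}\leq\tau]
\leq\frac{L(\bar\bw)}{\tau}
\leq\frac{1}{n\tau}\sum_{t=1}^nL(\bw_t)
\leq\frac1n\left(\frac{18\tau}{\eta\gamma^2}+\frac{6\ln(2/\beta)}{\gamma}\right)
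\leq\frac\alpha2,
\]
where the last step uses $\tau/\eta=8\sqrt{\ln(4/\alpha\beta)\ln(2/\delta)}/\eps$ and the assumption on $n$.
\end{proof}

It remains to add the noise. We have
\[
\err_D(\bar\bw+\bg)\leq\Pr_{\bz\sim D}[\ip{\bar\bw}{\bz}\leq\tau]+\Pr_{\bz\sim D}[\ip{\bg}{\bz}\leq-\tau].
\]
By~\eqref{eq:tail}, the expectation of the second term over $\bg$ is at most $e^{-\tau^2/2}=\alpha\beta/4$. By Markov's inequality, that term exceeds $\alpha/2$ with probability at most $\beta/2$. Together with Claim~\ref{cl:batch}, this proves the theorem.
\end{proof}

\begin{theorem}[Privacy guarantee]\label{th:priv}
Algorithm~\ref{alg:approx} is $(\eps,\delta)$-differentially private.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{th:priv}]
The update on an example $\bz\in\mathcal{B}_2^d$ is the map $F(\bw)=\bw+\phi(\ip{\bw}{\bz})\bz$, where $\phi(m)=\min\{\eta,(3\tau-m)_+\}$ is nonincreasing and $1$-Lipschitz. So for any $\bw,\bw'$ there is a $\theta\in[0,1]$ with $\phi(\ip{\bw}{\bz})-\phi(\ip{\bw'}{\bz})=-\theta\ip{\bw-\bw'}{\bz}$, which gives
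\[
F(\bw)-F(\bw')=(I-\theta\bz\bz^\top)(\bw-\bw').
\]
This symmetric matrix has all its eigenvalues in $[0,1]$, so $F$ does not increase distances.

Now run the algorithm on two neighboring samples. The iterates coincide until the differing example, where each run moves by at most $\eta$. From then on both runs apply the same maps, so they stay within distance $2\eta$. Hence the averages satisfy $\|\bar\bw-\bar\bw'\|\leq2\eta$. Apply Lemma~\ref{lem:shift} to $\bv=\bar\bw-\bar\bw'$ and the set $O-\bar\bw'$, with $s=\sqrt{2\ln(2/\delta)}>1$ and $r=2\eta=\eps/(2s)$. Since $rs+r^2/2\leq\eps$, we get $\Pr[\bar\bw+\bg\in O]\leq e^\eps\Pr[\bar\bw'+\bg\in O]+\delta$.
\end{proof}

\section{An Algorithm for Pure Differential Privacy}\label{sec:pure}

The second learner applies the \emph{exponential mechanism} of \citet{MT07} to a list of random halfspaces. Let $M_S(\bw)=|\{t:\ip{\bw}{\bz_t}\leq0\}|$ be the number of mistakes that $\bw$ makes on $S$.

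\begin{algorithm}[H]
\caption{$\cA_{\beta,\eps,\gamma}(\bz_1,\dots,\bz_n)$}\label{alg:pure}
\begin{algorithmic}[1]
\State Draw $\bg_1,\dots,\bg_N\sim\mathcal{N}(0,I_d)$ independently, where $N=\lceil2(4n)^{3/\gamma^2}\ln(2/\beta)\rceil$.
\State \Return $\bg_j$ with probability proportional to the weight $W_j=e^{-\eps M_S(\bg_j)/2}$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Sample complexity]\label{th:acc_pure}
Algorithm~\ref{alg:pure} is an $(\alpha,\beta,\gamma)$-PAC learner whenever $n\geq\frac{12}{\alpha\eps\gamma^2}\ln(8n/\beta)$. In particular, it has sample complexity
\[
n=O\left(\frac{1}{\alpha\eps\gamma^2}\log\frac{2}{\alpha\beta\eps\gamma}\right).
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{th:acc_pure}]
We first show that the list is likely to contain a halfspace with no mistakes.

\begin{claim}\label{cl:mass}
If $\ip{\bw^*}{\bz_t}\geq\gamma$ for all $t$, then $\Pr_{\bg\sim\mathcal{N}(0,I_d)}[M_S(\bg)=0]\geq\frac12(4n)^{-3/\gamma^2}$.
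\end{claim}

\begin{proof}[Proof of Claim~\ref{cl:mass}]
Let $s=\sqrt{2\ln(4n)}$, $r=s/\gamma$, and $\bv=r\bw^*$. Then $\ip{\bv}{\bz_t}\geq s$, so by~\eqref{eq:tail} the vector $\bv+\bg$ errs on each $\bz_t$ with probability at most $1/(4n)$. Also $rs+r^2/2\leq3\ln(4n)/\gamma^2$. A union bound and Lemma~\ref{lem:shift} give
\[
\tfrac34\leq\Pr[M_S(\bv+\bg)=0]\leq(4n)^{3/\gamma^2}\Pr[M_S(\bg)=0]+\tfrac14.\qedhere
\]
\end{proof}

By the claim and the choice of $N$, some candidate has weight $1$ except with probability at most $\beta/2$. Call a candidate \emph{bad} if its error on $D$ exceeds $\alpha$. When some weight is $1$, the probability of selecting a bad candidate is at most the total weight of the bad candidates. The sample is independent of the list, so for a fixed bad $\bg_j$, inequality~\eqref{eq:exp} gives
\[
\E_{S\sim D^n}[W_j]=\big(1-\err_D(\bg_j)(1-e^{-\eps/2})\big)^n\leq e^{-\alpha\eps n/4}.
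\]
Thus the algorithm fails with probability at most $\beta/2+Ne^{-\alpha\eps n/4}$. We have $N\leq(4/\beta)(4n)^{3/\gamma^2}$ and $e^{-\alpha\eps n/4}\leq(8n/\beta)^{-3/\gamma^2}$, so the second term is at most $(4/\beta)(\beta/2)^3\leq\beta/2$.
\end{proof}

\begin{theorem}[Privacy guarantee]\label{th:priv_pure}
Algorithm~\ref{alg:pure} is $(\eps,0)$-differentially private.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{th:priv_pure}]
Fix the list. Replacing one example changes each weight, and hence their sum, by a factor of at most $e^{\eps/2}$. So each selection probability changes by a factor of at most $e^\eps$. Now average over the list, whose distribution does not depend on the examples.
\end{proof}

To obtain the running time in Table~\ref{table:results}, compute an orthonormal basis of $V=\mathrm{span}(\bz_1,\dots,\bz_n)$, and the coordinates of the examples in it, in time $O(n^2d)$. The weight of $\bg_j$ depends only on its component in $V$, which can be sampled and scored in time $O(n^2)$. The component in $V^\perp$ is an independent Gaussian, and needs to be drawn only for the selected candidate. This gives the same output distribution in time $O((N+d)n^2)$, where $N=2^{\tilde O(1/\gamma^2)}$.

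\section{A Lower Bound for Pure Differential Privacy}\label{sec:lb}

Like the packing argument of \citet{NUZ20}, the proof below rests on group privacy~\citep{HT10}. It places the examples on the coordinate axes, as \citet{GKMN21} do in their extension of the bound to improper learners and approximate DP.

\begin{theorem}\label{th:LB}
Let $k=\lfloor1/\gamma^2\rfloor$ and $d\geq k$. Every $(\eps,0)$-differentially private $(\frac1{10},\frac1{10},\gamma)$-PAC learner in $\R^d$ has sample complexity $n\geq k/(5\eps)$.
\end{theorem}

\begin{proof}
For $\sigma\in\{\pm1\}^k$, let $D_\sigma$ be uniform on the labeled basis vectors $(\be_j,\sigma_j)$, $j\leq k$. It has margin $\gamma$, as witnessed by $\sum_j\sigma_j\be_j/\sqrt k$. Let $G_\sigma$ be the set of classifiers that label at least $0.9k$ of these examples correctly.

Fix any sample $S_0$ of size $n$. Every other sample is reached from $S_0$ by at most $n$ replacements. So for every $\sigma$, the learner $\cA$ satisfies
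\[
\Pr[\cA(S_0)\in G_\sigma]\geq e^{-\eps n}\Pr_{S\sim D_\sigma^n}[\cA(S)\in G_\sigma]\geq0.9\,e^{-\eps n}.
\]
For uniformly random $\sigma$, a fixed classifier lies in $G_\sigma$ with probability at most $\Pr[\mathrm{Bin}(k,\frac12)\geq0.9k]\leq e^{-0.32k}$, by Hoeffding's inequality. Averaging the display over $\sigma$ gives $e^{-0.32k}\geq0.9\,e^{-\eps n}$. Hence $\eps n\geq0.32k-\ln(10/9)\geq k/5$.
\end{proof}

\end{document}
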